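\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Minimax Price of Hidden Nodes in\\ Network Topology Inference from Smooth Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $o$ nodes of a network are observed and $h$ are hidden, smooth signals reveal the effective Laplacian of the observed nodes. Peng, Tang, Wang and Shen stated a recovery bound for this matrix that grows linearly in $h/o$ and in the noise level $\sigma$. We determine the minimax risk up to universal constants. For $n$ Gaussian smooth signals on a network of degree $d$ and algebraic connectivity $\lambda$, in the high-dimensional range, the squared Frobenius risk per observed node has order
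\[
\min\Big\{\frac{d(1+h/o)}{N},\ \frac{\sqrt{d/\lambda}}{N^{3/4}},\ \frac{1}{N^{1/2}}\Big\},\qquad N=\frac{n}{(1+\sigma^2)^2\log o}.
\]
Thus $(i)$ hidden nodes multiply the Frobenius error by $\sqrt{1+h/o}$, and $(ii)$ this price saturates. On bounded-degree expanders the optimal rate with arbitrarily many hidden nodes is $N^{-3/4}$, whereas earlier bounds that allow any $h$ have exponent $1/2$. The formula is a special case of a theorem in which the saturation point is set by the variance of spatial averages of the signal. The lower bound uses weakly coupled hidden trees. The upper bound uses an optimal compression theorem for the hidden part of a network.
\end{abstract}

\noindent\textbf{Keywords:} Graph learning, partial observability, minimax lower bounds, Kron reduction

\section{Introduction}\label{sec1}

Smooth signals are a standard source of information about an unknown network \cite{dong,kalofolias}. Measurements often cover only some of the nodes. The observed nodes then interact through the effective Laplacian, which is the Schur complement, or Kron reduction, of the full Laplacian \cite{dorfler}. This matrix can be dense even when the network is sparse.

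The usual remedy treats the influence of the hidden nodes as a low-rank term. It was introduced for Gaussian graphical models in \cite{cpw}, analyzed further in \cite{meng,pengshen}, and adapted to smooth signals in \cite{buciulea}. The rank bound carries no information once the hidden nodes outnumber the observed ones. Nguyen and Wai \cite{nguyen} allow many hidden nodes when the sensors are random and the signals are low-pass. Their guarantee compares the objective values of two graph learning programs.

Peng, Tang, Wang and Shen \cite{peng} proposed to measure the price of partial observability by the ratio $h/o$. Besides analyzing their algorithm GLOPSS, they state in their Theorem 5 that, with probability at least $1-\theta$,
\begin{equation}\label{eq:claim}
\|\hat L_{\cO}-L_{\cO}^{\rm eff}\|_F\le C\sigma\sqrt{\frac{s_o\log(o/\theta)}{n}}\Big(1+\frac ho\Big),
\end{equation}
where $s_o$ counts the nonzero entries of the effective Laplacian $L_{\cO}^{\rm eff}$. They describe the dependence on $\sigma$ as optimal, but prove no lower bound.

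Two endpoints of the problem are understood. Without hidden nodes or noise, Ying, Cardoso and Palomar \cite{ying} found the minimax Frobenius rate for sparse Laplacians. At the other end, the sign pattern of a precision matrix alone gives the rate $\sqrt{\log o/n}$, which is optimal over M-matrices \cite{soloff}; see \cite{pavez} for Laplacians. Kron reduction preserves the sign pattern, so such bounds allow any $h$. They concern the symmetrized Stein loss, which is equivalent to the squared Frobenius error per node when the spectra are bounded. These results do not say how the risk moves between the endpoints as $h$ grows, or whether a sparse, well-connected network ever reaches the second one.

\begin{table}[t]
\centering
\caption{Squared Error per Observed Node for Fixed Degree and Connectivity}
\label{tab1}
\begin{tabular}{lccc}
\toprule
\textbf{Result} & \textbf{Hidden Nodes} & \textbf{Lower Bound} & \textbf{Rate}\\
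\midrule
Sparse Laplacians \cite{ying} & none & yes & $\log o/n$\\
Sign constraints \cite{soloff} & any & for a larger class & $\sqrt{\log o/n}$\\
Bound stated in \cite{peng} & any & no & $\sigma^2(s_o/o)(1+h/o)^2\log o/n$\\
\midrule
\textbf{This paper} & any & yes & $\min\{(1+h/o)/N,\ N^{-3/4}\}$\\
\bottomrule
\end{tabular}
\end{table}

We answer both questions; see Table \ref{tab1}. The contributions are the following.
\begin{itemize}
\item[$1)$] We find the minimax Frobenius risk for the effective Laplacian up to universal constants, jointly in the sample size, noise level, degree, number of hidden nodes and connectivity (Theorem \ref{thm:main}). In particular, no estimator satisfies \eqref{eq:claim} under the Gaussian signal model used in \cite{peng}.
\item[$2)$] We construct networks that attain the lower bound in every regime. A hidden tree under each sensor multiplies the number of unknown connections that the sensor responds to, and weakens each response. The balance of these two effects gives the saturation point.
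\item[$3)$] We show that a bounded-degree expander of any size can be replaced by a network with $ok$ edges, at a squared Frobenius error $O(o/k^3)$ on the observed nodes, and that this is optimal (Theorem \ref{thm:compress} and Corollary \ref{cor:compress}). Spectral sparsification \cite{bss,lischild} guarantees only $O(o/k)$.
\end{itemize}

\textbf{\textit{Synopsis:}} Section \ref{sec2} sets up the model. Section \ref{sec3} develops the compression theorem and the estimators. Section \ref{sec4} constructs the hard networks and states the minimax rates. Section \ref{sec5} lists open questions. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec2}

\subsection{Notations}
A network $\cG$ is a connected undirected graph on a set $\cV$ of $m$ nodes, with positive edge weights $w_e$. Parallel edges are allowed and loops are discarded. The Laplacian is $L$, its pseudoinverse is $L^\dagger$, and its smallest nonzero eigenvalue is $\lambda_2(L)$. The Dirichlet energy of $f\in\R^{\cV}$ is $\cD(f)=f^TLf$, and $\bar f_{\cA}$ is the average of $f$ over a set $\cA$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $J=I-\one\one^T/o$. The letters $c,C$ denote positive universal constants. Unless stated otherwise, $\asymp$ means equality up to such constants. Throughout, $o$ exceeds a sufficiently large universal constant.

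\subsection{Smooth Signals under Partial Observations}
Split $\cV$ into a set $\cO$ of $o$ observed nodes and a set $\cH$ of hidden nodes. We use the signal model of \cite{dong}, which also generates the data in \cite{peng}:
\begin{equation}\label{eq:model}
y_t=(x_t)_{\cO}+\sigma\varepsilon_t,\qquad x_t\sim\mathcal N(0,L^\dagger),\quad \varepsilon_t\sim\mathcal N(0,I_o),\quad t=1,\dots,n,
\end{equation}
with all $x_t,\varepsilon_t$ independent. Put
\[
\Lambda:=L_{\cO}^{\rm eff}=L_{\cO\cO}-L_{\cO\cH}L_{\cH\cH}^{-1}L_{\cH\cO},\qquad \Gamma:=\Lambda^\dagger .
\]
The following facts are standard \cite{dorfler,lischild}. The matrix $\Lambda$ is the Laplacian of a network on $\cO$, with $\Lambda_{ii}\le L_{ii}$, and
\[
u^T\Lambda u=\min\{\cD(f): f_{\cO}=u\},\qquad \Gamma=J(L^\dagger)_{\cO\cO}J .
\]
Hence $Jy_t\sim\mathcal N(0,\Gamma+\sigma^2J)$. If every observed node has weighted degree at most $w$, then $\Lambda\preceq 2wJ$.

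\subsection{The Minimax Problem}
We describe connectivity by how quickly the variance of a spatial average of the signal decays.

\begin{definition}[Variance Profile]
A variance profile is a function $v:\{1,2,\dots\}\to(0,\infty)$ such that $v(j)$ is nonincreasing, $jv(j)$ is nondecreasing, and $v(1)\ge v_0:=2048$.
\end{definition}

\textbf{\textit{Problem 1:}} Estimate $\Lambda$ from $y_1,\dots,y_n$, given $\sigma$, when $\cG$ has at most $h$ hidden nodes and satisfies:

(\textbf{A1}) Every node has at most $d$ incident edges, of total weight at most $1$.

(\textbf{A2}) For every nonempty $\cA\subseteq\cV$, the average of $x_t$ over $\cA$ has variance at most $v(|\cA|)$. Equivalently,
\begin{equation}\label{eq:A2}
(\bar f_{\cA}-\bar f_{\cV})^2\le v(|\cA|)\,\cD(f)\qquad\text{for all } f\in\R^{\cV}.
\end{equation}

The minimax risk of Problem 1 is $\mathcal R:=\inf_{\hat\Lambda}\sup_{\cG}\E\|\hat\Lambda-\Lambda\|_F^2$. It will be expressed through
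\begin{equation}\label{eq:k}
N:=\frac{n}{(1+\sigma^2)^2\log o},\quad
j_*:=\min\Big\{j\ge1: v(j)\le\frac{dj}{\sqrt N}\Big\},\quad
k_*:=\min\Big\{d\Big(1+\frac ho\Big),\ dj_*,\ \sqrt N\Big\}.
\end{equation}

\begin{remark}\label{rem:profiles}
The weight bound in (\textbf{A1}) fixes the scale. If $\lambda_2(L)\ge\lambda$, then (\textbf{A2}) holds with $v(j)=1/(\lambda j)$. Suppose instead that the entries of $e^{-tL}-\one\one^T/m$ are $O(t^{-D/2})$ with $D>2$, as on a $D$-dimensional torus. Integrating $\min\{1/j,O(t^{-D/2})\}$ over $t>0$ gives $v(j)=O(j^{2/D-1})$. Nothing is assumed about the positions of the sensors.
\end{remark}

\begin{remark}
We take $\sigma$ as known because noise can be confused with hidden nodes. Moving each sensor to the tip of a new pendant edge of weight $\sigma^{-2}$ replaces $\Gamma$ by $\Gamma+\sigma^2J$.
\end{remark}

\section{Proposed Estimation Framework}\label{sec3}

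\subsection{Network Compression}
For $\cS\subseteq\cH$, let $\Gamma_{\cS}$ be the matrix $\Gamma$ of the network obtained by merging $\cS$ into one node. The first lemma shows that little is lost by merging all but $j$ nodes per sensor. Keeping only the large entries of a potential is also the idea behind the resistance sketches of \cite{lisachdeva}. The proof is in Appendix \ref{app:local}.

\begin{lem}\label{lem:local}
Assume (\textbf{A2}) and let $1\le j\le m$. There is a set $\cS\subseteq\cH$ with $|\cV\setminus\cS|\le oj$ and $\tr(\Gamma-\Gamma_{\cS})\le o\,v(j)$.
\end{lem}

Call an edge \emph{inner} if both of its ends lie in $\cS$. Rather than merge $\cS$, we thin out the inner edges by the unbiased deletion and contraction steps of Li and Schild \cite{lischild} and Bravo-Hermsdorff and Gunderson \cite{bravo}. What we add is that the trace in Lemma \ref{lem:local} controls the variance of the whole process. The proof is in Appendix \ref{app:reduce}.

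\begin{lem}\label{lem:reduce}
Let $\cS\subseteq\cH$, let $\tau=\tr(\Gamma-\Gamma_{\cS})$, and let $q\ge1$ be an integer. By deleting, contracting and reweighting inner edges, one can obtain a network $\cG'$ with at most $q$ inner edges and $\|\Gamma'-\Gamma\|_F^2\le256\,\tau^2/q$.
\end{lem}

The two lemmas combine into the following theorem, proved in Appendix \ref{app:compress}.

\begin{thm}\label{thm:compress}
Let $\cG$ satisfy (\textbf{A1}) and (\textbf{A2}), with any number of hidden nodes. For every integer $j\ge1$ there is a network $\cG'$ with at most $2doj$ edges, with the same observed nodes and the same weighted degrees at those nodes, such that
\[
\|\Gamma'-\Gamma\|_F^2\le\frac{256\,o\,v(j)^2}{dj}.
\]
\end{thm}

\subsection{Estimators}
Theorem \ref{thm:compress} suggests fitting a small network that has hidden nodes of its own. Let $M=o^{40}$. A \emph{candidate} is a network containing $\cO$ with at most $o^2$ edges, weights in $\{1/M,2/M,\dots,M\}$, and weighted degree at most $2$ on $\cO$. Let $q(\cG')$ be its number of edges, and let $\varphi_{\cG'}$ be the density of $\mathcal N(0,\Gamma'+\sigma^2J)$ on $\one^\perp$. Define $\hat\Lambda_1$ as the effective Laplacian of a candidate that minimizes
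\begin{equation}\label{eq:mle}
-\sum_{t=1}^n\log\varphi_{\cG'}(Jy_t)+172\,q(\cG')\log o .
\end{equation}
This estimator does not use $h$, $d$ or $v$. Its analysis, in Appendix \ref{app:oracle}, follows the complexity regularization method of \cite{barron,kolaczyk}.

\begin{prop}\label{prop:oracle}
Let $n\le o^{10}$. Suppose that the true network $\cG$ and a network $\cG'$ both have weighted degree at most $1$ on $\cO$. If $\cG'$ has $q\le o^2$ edges and $\|\Gamma'\|\le17o^{11}$, then
\[
\E\|\hat\Lambda_1-\Lambda\|_F^2\le C\big(\|\Gamma'-\Gamma\|_F^2+q/N\big).
\]
\end{prop}

For poorly connected networks we use score matching \cite{hyvarinen}, with the noise covariance subtracted as in \cite{loh}. Let $\hat\Sigma=\frac1n\sum_tJy_ty_t^TJ$. Define $\hat\Lambda_2$ as a minimizer of
\begin{equation}\label{eq:score}
\hat Q(X)=\tr\big(X(\hat\Sigma-\sigma^2J)X\big)-2\tr X
\end{equation}
over Laplacians $X$ of possibly disconnected graphs on $\cO$, subject to $\max_iX_{ii}\le1$ and $\tr(X\hat\Sigma)\le2o(1+\sigma^2)$. The next bound is a version of the rate in \cite{soloff,pavez} that tracks the noise. It is proved in Appendix \ref{app:score}.

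\begin{prop}\label{prop:score}
If $n\le o^{10}$ and (\textbf{A1}) holds, then $\E\|\hat\Lambda_2-\Lambda\|_F^2\le Co/\sqrt N$.
\end{prop}

\subsection{Computational Complexity}
Problem \eqref{eq:mle} is a search over an exponentially large finite set, and \eqref{eq:score} need not be convex when $\sigma>0$. The estimators serve to show that the lower bound cannot be raised. We make no claim that they are efficient.

\section{Minimax Analysis}\label{sec4}

\subsection{A Family of Hard Networks}\label{sec:hard}
Fix $\eta=1/100$. There is a universal $d_1$ with the following property: for every $r\ge1$, some symmetric doubly stochastic $r\times r$ matrix $P_r$ has at most $d_1$ nonzero entries per row and satisfies $\|P_r-\one\one^T/r\|\le\eta$. For large $r$, take the normalized adjacency matrix of a nearly Ramanujan graph of large fixed even degree \cite{friedman}. For the remaining $r$, take $\one\one^T/r$. Set $d_0=4d_1+6$ and assume $d\ge d_0$.

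The construction has three parameters: $j\in\{1,2,4,\dots\}$, an integer $1\le p\le d/4$, and $0<\xi\le\eta$. Put
\begin{equation}\label{eq:par}
k=jp,\qquad \bar v=\min\{v(j),v_0\},\qquad g=\frac{\bar v}{64},\qquad \beta=\frac1{jg},\qquad \delta=\frac{\xi g}{2k}.
\end{equation}
Take a complete binary tree with root $0$, edge weights $1/8$, and a set $\cF$ of $j$ leaves. For $j=1$ the root is the only leaf. Join the leaves by the weight matrix $P_j/8$, and call the resulting graph $\cB$.

The network consists of $o$ copies of $\cB$, and only the roots are observed. For each leaf $a\in\cF$, its $o$ copies are joined by the weight matrix $\beta W_a$, where
\[
W_a=(1-\xi)P_o+\frac{\xi}{2p}\sum_{l=1}^p(\Pi_{a,l}+\Pi_{a,l}^T)
\]
and the $\Pi_{a,l}$ are $k$ independent uniform $o\times o$ permutation matrices. Thus
\begin{equation}\label{eq:L}
L=L_{\cB}\otimes I+\beta\sum_{a\in\cF}e_ae_a^T\otimes(I-W_a).
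\end{equation}
The next lemma, proved in Appendix \ref{app:member}, places these networks in the class.

\begin{lem}\label{lem:member}
For all values of the permutations, the network \eqref{eq:L} has $(2j-2)o$ hidden nodes and satisfies (\textbf{A1}) and (\textbf{A2}). If $v(s)=1/(\lambda s)$ for all $s$, then also $\lambda_2(L)\ge\lambda$.
\end{lem}

Let $Z=\sum_{a,l}(\Pi_{a,l}+\Pi_{a,l}^T)$. This is the adjacency matrix of a random multigraph on $\cO$ whose degree $2k$ can be far larger than $d$. The fluctuations of $\Gamma$ follow those of $\delta Z$, as Appendix \ref{app:linear} shows.

\begin{lem}\label{lem:linear}
For all values of the permutations, $\frac12J\preceq\Gamma\preceq72J$. The sum $\one^Ty_t$ is independent of $Jy_t$, and its law does not depend on the permutations. With $R=\Gamma-\delta Z$,
\[
\E\|\Gamma-\E\Gamma\|_F^2\le16\,\delta^2ko,\qquad \E\|R-\E R\|_F^2\le\tfrac1{16}\,\delta^2ko .
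\]
\end{lem}

Finally, $Z$ cannot be estimated from a small fraction of its entropy. The proof, in Appendix \ref{app:fano}, uses the list form of Fano's inequality.

\begin{lem}\label{lem:fano}
Let $k\le o^{0.99}$. Suppose that the mutual information between $Y$ and the $k$ permutations is at most $10^{-3}ko\log o$. Then every estimator $\hat Z(Y)$ satisfies $\E\|\hat Z-Z\|_F^2\ge ko/4$.
\end{lem}

\subsection{Recovery Limits with Hidden Nodes}
We can now state the main result, which is proved in Appendix \ref{app:main}.

\begin{thm}\label{thm:main}
Let $v$ be a variance profile, let $h\ge0$ and $\sigma\ge0$, and suppose that
\begin{equation}\label{eq:range}
d\ge d_0,\qquad N\ge1,\qquad k_*\le o^{0.99},\qquad \max\{n,v(1)\}\le o^{10}.
\end{equation}
Then the minimax risk of Problem 1 satisfies
\[
c\,\frac{o\,k_*}{N}\le\mathcal R\le C\,\frac{o\,k_*}{N}.
\]
\end{thm}

\begin{remark}
The number $k_*$ acts as the number of parameters per sensor. Some upper limit on it is necessary, since a row of $\Lambda$ has only $o$ entries. The limit in \eqref{eq:range} holds for every $h$ whenever $n\le o^{1.98}$.
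\end{remark}

The following two consequences are proved in Appendix \ref{app:cor}.

\begin{cor}\label{cor:gap}
Let $\lambda\le1/v_0$, and suppose that \eqref{eq:range} holds for $v(j)=1/(\lambda j)$. If (\textbf{A2}) is replaced by $\lambda_2(L)\ge\lambda$, then
\[
\mathcal R\asymp o\,\min\Big\{\frac{d(1+h/o)}{N},\ \frac{\sqrt{d/\lambda}}{N^{3/4}},\ \frac1{N^{1/2}}\Big\}.
\]
\end{cor}

\begin{cor}\label{cor:compress}
Fix $d\ge d_0$ and $\lambda\le1/v_0$. For large $o$ and $2d\le k\le\sqrt o$,
\[
\sup_{\cG}\inf_{\cG'}\|\Gamma'-\Gamma\|_F^2\asymp o/k^3,
\]
with constants that depend on $d$ and $\lambda$. Here $\cG$ satisfies (\textbf{A1}) and $\lambda_2(L)\ge\lambda$, while $\cG'$ has at most $ok$ edges and weighted degree at most $1$ on $\cO$.
\end{cor}

\begin{remark}
For fixed $d$ and $\lambda$, the risk grows until $h$ has order $oN^{1/4}$, and further hidden nodes cost only a constant factor. More generally, fix $d$ and the profile $v(j)=v(1)j^{-\alpha}$ with $0\le\alpha\le1$. Theorem \ref{thm:main} then gives a risk per node of order
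\[
\min\big\{(1+h/o)/N,\ N^{-(1+2\alpha)/(2+2\alpha)}\big\}.
\]
Every saturation exponent in $[1/2,3/4]$ therefore occurs. The class with the $D$-dimensional profile of Remark \ref{rem:profiles} has exponent $(3D-4)/(4D-4)$.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} changes three factors in \eqref{eq:claim}. The sparsity $s_o$, which can equal $o^2$, is replaced by $do$. The factor $1+h/o$ is replaced by its square root, until it saturates. The factor $\sigma$, however, must be increased to $1+\sigma^2$. Theorem 5 of \cite{peng} does not specify a law for the noiseless signals, and under \eqref{eq:model} it fails for every estimator. Indeed, take $h=0$, $d=d_0$ and $N\ge d^2$, so that $s_o\le(d+1)o$. Integrating \eqref{eq:claim} over $\theta$ would give $\mathcal R\le C\sigma^2o\log o/n$, whereas $\mathcal R\ge c(1+\sigma^2)^2o\log o/n$. These are incompatible both for small and for large $\sigma$. This does not bear on the optimization results of \cite{peng}.
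\end{remark}

\section{Conclusion}\label{sec5}
We have determined how hidden nodes and noise limit the recovery of an effective Laplacian. Hidden nodes add parameters in proportion to their number, until each sensor has about $j_*$ of them. Beyond that point the hidden network can be compressed with an error no larger than the statistical one.

Three questions remain open. (1) Can a polynomial-time estimator reach the rate $N^{-3/4}$ on expanders? (2) What is the rate for unweighted networks with no connectivity assumption, where a weak link requires a long hidden path? (3) What is the exact logarithmic factor when $k_*$ lies between $o^{0.99}$ and $o$?

\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of \textit{Lemma \ref{lem:local}}}\label{app:local}
\textit{Proof}. Let $b\in\R^{\cO}$ be orthogonal to $\one$, and extend it by zero to $\cV$. For every $\phi\in\R^{\cV}$,
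\[
2b^T\phi-\cD(\phi)=b^T\Gamma b-\cD(L^\dagger b-\phi).
\]
The maximum of the left side over all $\phi$ that are constant on $\cS$ is $b^T\Gamma_{\cS}b$. Hence
\begin{equation}\label{eq:var}
b^T(\Gamma-\Gamma_{\cS})b=\min\{\cD(L^\dagger b-\phi):\phi\text{ is constant on }\cS\}.
\end{equation}

For $i\in\cO$ let $f_i=L^\dagger e_i$, so that $Lf_i=e_i-\one/m$. Since $Lf_i$ is negative away from $i$, the unique maximum of $f_i$ is at $i$. Let $\cA_i\ni i$ consist of $j$ nodes with the largest values of $f_i$. Let $\theta_i$ be the smallest of these values, and put $\psi=\psi_i=\min\{f_i,\theta_i\}$. Truncation is monotone and $1$-Lipschitz, and $\psi$ is constant on $\cA_i$. So \eqref{eq:A2} gives
\[
\cD(\psi)\le\psi^TLf_i=\psi(i)-\bar\psi_{\cV}=\bar\psi_{\cA_i}-\bar\psi_{\cV}\le\sqrt{v(j)\cD(\psi)}.
\]
Thus $\cD(\psi_i)\le v(j)$.

Let $\cS=\cV\setminus\bigcup_i\cA_i$, and let $\Psi$ have columns $\psi_i$. Each $f_i-\psi_i$ vanishes on $\cS$. Taking $\phi=\sum_ib_i(f_i-\psi_i)$ in \eqref{eq:var} gives $\Gamma-\Gamma_{\cS}\preceq J\Psi^TL\Psi J$. The trace of the right side is at most $\sum_i\cD(\psi_i)\le o\,v(j)$. $\hfill\square$

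\subsection{Proof of \textit{Lemma \ref{lem:reduce}}}\label{app:reduce}
\textit{Proof}. For an inner edge $e$ with incidence vector $b_e$, put
\[
\ell_e=w_eb_e^TL^\dagger b_e\in(0,1],\qquad u_e=\sqrt{w_e}\,J(L^\dagger b_e)_{\cO}.
\]
A function that is constant on $\cS$ has no increment along an inner edge. So \eqref{eq:var} gives $\sum_{e\text{ inner}}(u_e^Tb)^2\le b^T(\Gamma-\Gamma_{\cS})b$, and therefore
\begin{equation}\label{eq:budget}
\sum_{e\text{ inner}}\|u_e\|^2\le\tr(\Gamma-\Gamma_{\cS}).
\end{equation}

By the Sherman--Morrison formula, multiplying $w_e$ by $1+s$ adds $\alpha u_eu_e^T$ to $\Gamma$, where $\alpha=-s/(1+s\ell_e)$. Contraction ($s=\infty$) gives $\alpha=-1/\ell_e$. Deletion ($s=-1$) gives $\alpha=1/(1-\ell_e)$, and keeps the graph connected when $\ell_e<1$. Every value in between is reached by reweighting. Put $\alpha_e=1/\max\{\ell_e,1-\ell_e\}\le2$. Both $\alpha_e$ and $-\alpha_e$ can be reached without disconnecting the graph, and at least one of the two moves removes $e$. No move changes $\Gamma_{\cS}$, where $\cS$ is replaced by its image after a contraction.

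Let $\Gamma_t$ be the matrix after $t$ moves, and let $\tau_t=\tr(\Gamma_t-\Gamma_{\cS})\ge0$. While the number $r$ of inner edges exceeds $q$ and $\tau_t\le4\tau$, choose the inner edge with the smallest $\|u_e\|$. Apply one of its two moves, each with probability $1/2$.

Then $\Gamma_t$ is a martingale. By \eqref{eq:budget} for the current network, its increment has Frobenius norm at most $8\tau/r$. At most two moves are made in expectation at each value of $r$. So the stopping time $T$ has finite mean, and orthogonality of the increments gives
\[
\E\|\Gamma_T-\Gamma\|_F^2\le\sum_{r>q}\frac{128\tau^2}{r^2}\le\frac{128\tau^2}{q}.
\]
Also $\E\tau_T=\tau$. By Markov's inequality, the events $\tau_T>4\tau$ and $\|\Gamma_T-\Gamma\|_F^2>256\tau^2/q$ have probabilities at most $1/4$ and $1/2$. An outcome outside both events gives the required network. $\hfill\square$

\subsection{Proof of \textit{Theorem \ref{thm:compress}}}\label{app:compress}
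\textit{Proof}. If $j>m$, take $\cG'=\cG$. Otherwise take $\cS$ from Lemma \ref{lem:local}. At most $doj$ edges are not inner. Apply Lemma \ref{lem:reduce} with $q=doj$ and $\tau\le o\,v(j)$. Edges at observed nodes are not inner, so their weights do not change. $\hfill\square$

\subsection{Proof of \textit{Proposition \ref{prop:oracle}}}\label{app:oracle}
\textit{Proof}. We first record two Gaussian inequalities. Let $\varphi,\varphi'$ be centered Gaussian densities with covariances $\Sigma,\Sigma'\succeq\kappa I$ and precision matrices $\Theta,\Theta'$. With $\rho=\int\sqrt{\varphi\varphi'}$,
\begin{equation}\label{eq:gauss}
\mathrm{KL}(\varphi\|\varphi')\le\frac{\|\Sigma-\Sigma'\|_F^2}{2\kappa^2},\qquad
-2\log\rho\ge\frac{\kappa^2}8\|\Theta-\Theta'\|_F^2 .
\end{equation}
For the first, the divergences in the two directions sum to $\frac12\tr[(\Sigma-\Sigma')\Theta'(\Sigma-\Sigma')\Theta]$. For the second,
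\[
-2\log\rho=\log\det\tfrac{\Theta+\Theta'}2-\tfrac12\log\det\Theta-\tfrac12\log\det\Theta',
\]
and $-\log\det$ is $\kappa^2$-strongly convex on $\{0\prec\Theta\preceq I/\kappa\}$.

Work on $\one^\perp$ with $\kappa=1/4+\sigma^2$. This choice is valid for the true covariance $\Sigma=\Gamma+\sigma^2J$ and for the covariance $\tilde\Sigma$ of every candidate $\tilde\cG$. We have $\Lambda-\tilde\Lambda=\Lambda\Sigma(\Theta-\tilde\Theta)\tilde\Sigma\tilde\Lambda$, and both $\|\Lambda\Sigma\|$ and $\|\tilde\Sigma\tilde\Lambda\|$ are at most $1+4\sigma^2=4\kappa$. Writing $\rho(\tilde\cG)=\int\sqrt{\varphi_{\cG}\varphi_{\tilde\cG}}$, we get
\begin{equation}\label{eq:loss}
\|\Lambda-\tilde\Lambda\|_F^2\le2048\,\kappa^2\big(-2\log\rho(\tilde\cG)\big).
\end{equation}

Next we round $\cG'$ to a candidate. Lower all weights above $M$ to $M$, obtaining $\cG_1$. Each resistance increases by at most $1/M$. The electrical flow for a unit vector $b\perp\one$ carries at most $\|b\|_1\le\sqrt o$ on each edge. Thomson's principle therefore gives $0\preceq\Gamma_1-\Gamma'\preceq(qo/M)J$, so $\|\Gamma_1\|\le o^{12}$. Now round each weight up to a multiple of $1/M$, obtaining a candidate $\cG_2$. The harmonic extension of a unit vector takes values in $[-1,1]$, so the effective Laplacian increases by a matrix between $0$ and $(4q/M)J$. It follows that
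\[
\|\Gamma_2-\Gamma'\|\le(qo+4qo^{24})/M\le5o^{-14},\qquad \|\Gamma_2-\Gamma'\|_F^2\le o^{-10}\le1/N .
\]

A candidate with $r$ edges has at most $r+1$ nodes, which we label consecutively. There are at most $((r+1)^2M^2)^r\le o^{85r}$ such candidates. So $\mathrm{pen}(\tilde\cG):=86\,q(\tilde\cG)\log o$ satisfies $\sum_{\tilde\cG} e^{-\mathrm{pen}(\tilde\cG)}\le1$. Let $U(\tilde\cG)=\sum_t\log(\varphi_{\cG}/\varphi_{\tilde\cG})(Jy_t)$. Since $\E e^{-U(\tilde\cG)/2}=\rho(\tilde\cG)^n$,
\[
\E\sum_{\tilde\cG}\exp\big(-\mathrm{pen}(\tilde\cG)-U(\tilde\cG)/2-n\log\rho(\tilde\cG)\big)\le1.
\]
Keep only the term of the minimizer $\hat\cG$ of \eqref{eq:mle}, which also minimizes $U+2\,\mathrm{pen}$. Jensen's inequality gives
\[
n\,\E[-2\log\rho(\hat\cG)]\le\E[U(\hat\cG)+2\,\mathrm{pen}(\hat\cG)]\le n\,\mathrm{KL}(\varphi_{\cG}\|\varphi_{\cG_2})+172\,q\log o .
\]
By \eqref{eq:gauss} and \eqref{eq:loss}, the risk is at most $C(\|\Gamma_2-\Gamma\|_F^2+\kappa^2q\log o/n)$. The rounding bound and $\kappa\le1+\sigma^2$ finish the proof. $\hfill\square$

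\subsection{Proof of \textit{Proposition \ref{prop:score}}}\label{app:score}
\textit{Proof}. A Laplacian with diagonal entries at most $1$ has squared Frobenius norm at most $2o$, so the loss never exceeds $8o$. Put $\epsilon=9\sqrt{\log o/n}$. If $\epsilon>1/2$, then $N\le324$ and the claim follows. Assume $\epsilon\le1/2$.

Let $\Sigma=\Gamma+\sigma^2J$ and $s_{ia}^2=(e_i-e_a)^T\Sigma(e_i-e_a)$. Use $\mathbb P(|\chi_n^2/n-1|>\epsilon)\le2e^{-n\epsilon^2/8}$, polarization and a union bound. With probability at least $1-o^{-5}$,
\[
|(e_i-e_a)^T(\hat\Sigma-\Sigma)(e_i-e_b)|\le\epsilon\,s_{ia}s_{ib}\qquad\text{for all }i,a,b\in\cO.
\]
The complementary event contributes at most $8o^{-4}\le8o/\sqrt N$ to the risk.

On the good event, let $X$ be a Laplacian with weights $w_{ia}$ and diagonal entries at most $1$. Its $i$-th column is $\sum_aw_{ia}(e_i-e_a)$, and $\tr(X\Sigma)=\frac12\sum_{i,a}w_{ia}s_{ia}^2$. Hence $\frac12\tr(X\Sigma)\le\tr(X\hat\Sigma)\le\frac32\tr(X\Sigma)$. By Cauchy--Schwarz,
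\[
|\tr(X(\hat\Sigma-\Sigma)X)|\le\epsilon\sum_i\Big(\sum_aw_{ia}s_{ia}\Big)^2\le2\epsilon\tr(X\Sigma).
\]
Since $\tr(\Lambda\Sigma)=o-1+\sigma^2\tr\Lambda\le o(1+\sigma^2)$, the matrix $\Lambda$ is feasible. On the feasible set, $\hat Q$ differs from $Q(X)=\tr(X\Gamma X)-2\tr X$ by at most $8\epsilon o(1+\sigma^2)$. Finally,
\[
Q(X)-Q(\Lambda)=\tr\big((X-\Lambda)\Gamma(X-\Lambda)\big)\ge\tfrac12\|X-\Lambda\|_F^2 .
\]
Therefore $\|\hat\Lambda_2-\Lambda\|_F^2\le32\epsilon o(1+\sigma^2)=288\,o/\sqrt N$. $\hfill\square$

\subsection{Proof of \textit{Lemma \ref{lem:member}}}\label{app:member}
\textit{Proof}. The graph $\cB$ has $2j-1$ nodes, which gives the number of hidden nodes. Since $j\bar v\ge v_0$, we have $\beta\le1/32$, so all weighted degrees are at most $1$. Every node has at most $\max\{3,1+2d_1+2p\}\le d$ incident edges. This proves (\textbf{A1}).

Let $\phi$ be a function on $\cB$ with mean zero on $\cF$, and let $E=\phi^TL_{\cB}\phi$. Let $S_1$ and $S_2$ be the sums of $\phi^2$ over the leaves and over the other nodes. The edges among the leaves give $S_1\le16E$. For a node $u$ with a child $u'$,
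\[
\phi(u)^2\le\tfrac32\phi(u')^2+3(\phi(u)-\phi(u'))^2.
\]
Averaging over the two children and summing over $u$ gives $S_2\le\frac34(S_1+S_2)+12E$. Hence $\|\phi\|^2\le4S_1+48E\le112E$.

Now let $f\in\R^{\cV}$ have $\cD(f)=1$, and let $\mu_i$ be its mean on the leaves of the $i$-th copy. After subtracting a constant we may assume $\sum_i\mu_i=0$. Let $\tilde f$ equal $f-\mu_i$ on the $i$-th copy, so that $\|\tilde f\|^2\le112$. On $\one^\perp$ we have $\|W_a\|\le2\eta$. Let $f_a\in\R^o$ list the values of $f$ at the copies of $a$. By convexity,
\[
1\ge\frac\beta2\sum_{a\in\cF}\|Jf_a\|^2\ge\frac{\beta j}2\|\mu\|^2 .
\]

Let $|\cA|=s$, and let $\omega_i$ be the fraction of $\cA$ that lies in the $i$-th copy. Then $\|\omega\|^2\le\min\{1,2j/s\}$, and
\[
\bar f_{\cA}^{\,2}\le\frac{2\|\tilde f\|^2}s+2\|\mu\|^2\|\omega\|^2\le\frac{224}s+\frac8{\beta\max\{s,j\}} .
\]
The right side decreases in $s$, so it also bounds $\bar f_{\cV}^{\,2}$. Therefore
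\[
(\bar f_{\cA}-\bar f_{\cV})^2\le\frac{896}s+\frac{j\,v(j)}{2\max\{s,j\}} .
\]
The first term is at most $v(s)/2$ because $sv(s)\ge v_0$. So is the second, because $v(j)\le v(s)$ for $s\le j$ and $jv(j)\le sv(s)$ for $s>j$. This proves (\textbf{A2}).

If $v(s)=1/(\lambda s)$, then $1/\lambda\ge v_0$ and
\[
\|f\|^2\le2\|\tilde f\|^2+4j\|\mu\|^2\le224+j\bar v/8\le1/\lambda .
\]
Subtracting the mean of $f$ only lowers its norm, so $\lambda_2(L)\ge\lambda$. $\hfill\square$

\subsection{Proof of \textit{Lemma \ref{lem:linear}}}\label{app:linear}
\textit{Proof}. The subspaces $\R^{\cB}\otimes\one$ and $\R^{\cB}\otimes\one^\perp$ are invariant under \eqref{eq:L}. On the first, $L$ acts as $L_{\cB}$, whatever the permutations are. This proves the claim about $\one^Ty_t$. Let $G$ be the inverse of $L$ on the second subspace. Its blocks $G_{uu'}$, for $u,u'\in\cB$, are operators on $\one^\perp$, and $\Gamma=G_{00}$.

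Let $K=(L_{\cB}+\beta\sum_{a\in\cF}e_ae_a^T)^{-1}$. It is the inverse of a nonsingular M-matrix, so its entries are nonnegative. Applying $K^{-1}$ to $\one$ shows that
\begin{equation}\label{eq:rows}
\beta\sum_{a\in\cF}K_{au}=1\qquad\text{for every }u\in\cB.
\end{equation}
Consider the function on $\cB$ that equals $g$ on the leaves and increases by $8\cdot2^{-l}$ from depth $l$ to depth $l-1$. It carries a unit current from the root, split evenly among the leaves, and $\beta g=1/j$. So it equals $Ke_0$. Thus $K_{0a}=g$ for $a\in\cF$, and $K_{00}\le g+8$.

The resolvent identity gives
\[
G_{0u}=K_{0u}I+\beta\sum_{a\in\cF}G_{0a}W_aK_{au}.
\]
Let $\gamma=\max_{a\in\cF}\|G_{0a}\|$. By \eqref{eq:rows}, $\|G_{0u}-K_{0u}I\|\le2\eta\gamma$ for all $u$. Taking $u\in\cF$ yields $\gamma\le g+2\eta\gamma$, so $\gamma\le2g$. Since $g\le32$, we obtain
\begin{equation}\label{eq:near}
\|G_{0a}/g-I\|\le4\eta\quad(a\in\cF),\qquad \|\Gamma\|\le2g+8\le72 .
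\end{equation}
The bound $\Gamma\succeq J/2$ follows from (\textbf{A1}).

Replace one permutation, at a leaf $a$, by another, and mark the new quantities by primes. The matrix $\Delta=Z'-Z$ satisfies $\Delta=J\Delta J$ and $\|\Delta\|_F^2\le8o$. Since $\delta=\beta\xi g^2/(2p)$, the resolvent identity gives
\[
\Gamma'-\Gamma=\frac{\beta\xi}{2p}\,G_{0a}\Delta G'_{a0}=\delta\,(G_{0a}/g)\,\Delta\,(G'_{a0}/g).
\]
By \eqref{eq:near} for both networks, $\|\Gamma'-\Gamma\|_F\le2\delta\sqrt{8o}$ and $\|R'-R\|_F\le12\eta\delta\sqrt{8o}$.

The Efron--Stein inequality \cite{blm} states that $\operatorname{Var}F\le\frac12\sum_l\E(F-F^{(l)})^2$ for a function $F$ of independent variables, where $F^{(l)}$ is obtained by resampling the $l$-th variable. Apply it to every entry and sum. This gives $16\delta^2ko$ for $\Gamma$ and $576\eta^2\delta^2ko\le\delta^2ko/16$ for $R$. $\hfill\square$

\subsection{Proof of \textit{Lemma \ref{lem:fano}}}\label{app:fano}
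\textit{Proof}. Call the permutations $\pi_1,\dots,\pi_k$. Let $\mathcal C_i$ consist of $3k$ columns with the largest entries in row $i$ of $\hat Z$. Let $\nu_{li}=\mathbb P(\pi_l(i)\in\mathcal C_i)$, and let $\bar\nu$ be the average of these $ko$ numbers. The conditional entropy satisfies
\[
H(\pi_l(i)\mid Y)\le\log2+\nu_{li}\log(3k)+(1-\nu_{li})\log o .
\]
Sum over $l$ and $i$, and use $H(\pi_1,\dots,\pi_k)=k\log o!\ge ko(\log o-1)$. This gives
\[
\bar\nu\log\frac o{3k}\le1+\log2+10^{-3}\log o .
\]
Since $k\le o^{0.99}$ and $o$ is large, $\bar\nu\le1/4$.

Let $m_i$ be the number of distinct columns among $\pi_1(i),\dots,\pi_k(i)$ that lie outside $\mathcal C_i$. The expected number of coinciding pairs in a row is at most $k^2/(2o)\le k/4$. Hence $\E\sum_im_i\ge ko/2$.

Row $i$ of $Z$ has at most $2k$ nonzero entries, so it vanishes on at least $k$ columns of $\mathcal C_i$. Pair each of the $m_i$ missed columns $b$ with a different such column $b'$. Then $Z_{ib}\ge1$, $Z_{ib'}=0$ and $\hat Z_{ib'}\ge\hat Z_{ib}$. The squared errors at $b$ and $b'$ therefore sum to at least $1/2$. So $\|\hat Z-Z\|_F^2\ge\frac12\sum_im_i$. $\hfill\square$

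\subsection{Proof of \textit{Theorem \ref{thm:main}}}\label{app:main}
\textit{Proof}. \emph{Upper bound.} By (\textbf{A2}), $\|\Gamma\|\le\tr\Gamma\le o\,v(1)\le o^{11}$. If $k_*=d(1+h/o)$, apply Proposition \ref{prop:oracle} with $\cG'=\cG$, which has at most $ok_*$ edges. If $k_*=dj_*$, apply it to the network of Theorem \ref{thm:compress} with $j=j_*$. That network has at most $2ok_*\le o^2$ edges, and the definition of $j_*$ gives
\[
\|\Gamma'-\Gamma\|_F^2\le\frac{256\,o\,v(j_*)^2}{dj_*}\le\frac{256\,ok_*}N .
\]
The first inequality also gives $\|\Gamma'\|\le17o^{11}$. If $k_*=\sqrt N$, apply Proposition \ref{prop:score}.

\emph{Lower bound.} In Section \ref{sec:hard}, take $p=\lfloor\min\{d/4,k_*\}\rfloor$. Let $j$ be the largest power of two that does not exceed $\max\{1,k_*/(2d)\}$.

If $k_*<4d$, then $j=1$ and $k=p\in[k_*/32,k_*]$. There are no hidden nodes, and $\bar v=v_0\ge1\ge k/\sqrt N$.

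If $k_*\ge4d$, then $k_*/(4d)<j\le k_*/(2d)$ and $d/8\le p\le d/4$, so again $k\in[k_*/32,k_*]$. Since $2j\le1+h/o$, there are at most $h$ hidden nodes. Since $j<j_*$, we have $v(j)>dj/\sqrt N\ge k/\sqrt N$, so again $\bar v\ge k/\sqrt N$.

In both cases we may set
\[
\xi=\frac{\eta k}{\bar v\sqrt N}\le\eta,\qquad\text{which gives}\qquad\delta=\frac\eta{128\sqrt N}.
\]
By Lemma \ref{lem:member}, every resulting network is allowed in Problem 1. So $\mathcal R$ is at least the Bayes risk under random permutations.

By Lemma \ref{lem:linear}, only the vectors $Jy_t$ carry information about the permutations. Mutual information is at most the average divergence from any fixed law. Use $n$ independent copies of $\mathcal N(0,\E\Gamma+\sigma^2J)$ as that law. By \eqref{eq:gauss} with $\kappa=1/2+\sigma^2$, the information is at most
\[
\frac{16\,n\,\delta^2ko}{2(1/2+\sigma^2)^2}\le32\,\delta^2N\,ko\log o\le10^{-3}ko\log o .
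\]
Given an estimator $\hat\Gamma$, apply Lemma \ref{lem:fano} to $\hat Z=(\hat\Gamma-\E R)/\delta$. Since $\hat\Gamma-\Gamma=\delta(\hat Z-Z)-(R-\E R)$, Lemma \ref{lem:linear} and the triangle inequality give
\[
\big(\E\|\hat\Gamma-\Gamma\|_F^2\big)^{1/2}\ge\big(\tfrac12-\tfrac14\big)\delta\sqrt{ko}.
\]

Finally, let $\hat\Lambda$ be any estimator. Project it, in the Frobenius norm, onto the convex set of symmetric $X$ with $J/72\preceq X\preceq2J$. This set contains $\Lambda$, so the loss does not increase. Then $\hat\Gamma=\hat\Lambda^\dagger$ satisfies $\|\hat\Gamma-\Gamma\|_F\le72^2\|\hat\Lambda-\Lambda\|_F$. Hence $\mathcal R\ge\delta^2ko/(16\cdot72^4)\ge c\,ok_*/N$. $\hfill\square$

\subsection{Proof of \textit{Corollaries \ref{cor:gap} and \ref{cor:compress}}}\label{app:cor}
\textit{Proof}. Networks with $\lambda_2(L)\ge\lambda$ satisfy (\textbf{A2}) for $v(j)=1/(\lambda j)$. By Lemma \ref{lem:member}, they include the hard networks for that profile. So their minimax risk has order $ok_*/N$. Put $x=\sqrt{d/\lambda}\,N^{1/4}$, so that $j_*=\lceil x/d\rceil$. If $x\ge d$, then $x\le dj_*\le2x$. If $x<d$, then $\sqrt N<\lambda d\le d$, so both $x$ and $dj_*$ exceed $\sqrt N$. In either case, replacing $dj_*$ by $x$ in \eqref{eq:k} changes $k_*$ by a factor of at most $2$. This proves Corollary \ref{cor:gap}.

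The upper bound in Corollary \ref{cor:compress} is Theorem \ref{thm:compress} with $j=\lfloor k/(2d)\rfloor$. For the lower bound, take $\sigma=0$, $h=o^2$ and $n=\lceil(C_1k)^4\log o\rceil$, where $C_1\ge1$ is a constant. For large $o$, condition \eqref{eq:range} holds and $k_*\ge N^{1/4}\ge C_1k$. So the minimax risk is at least $cC_1ok/N$. Suppose that every $\cG$ had an approximant $\cG'$ with $\|\Gamma'-\Gamma\|_F^2\le ok/N$. Proposition \ref{prop:oracle} would then bound the risk by $2Cok/N$, which is impossible for $C_1>2C/c$. Since $ok/N\asymp o/k^3$, the claim follows. $\hfill\square$

\end{document}
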